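# Matrix Splitting for Quadratic Assignment Problems: Metric Redundancy and the Complexity of the Strongest Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A splitting $B=B_1-B_2$ into positive semidefinite matrices defines a semidefinite relaxation of the quadratic assignment problem. Peng, Zhu, Luo and Toh proved that subtracting a common positive semidefinite matrix $R$ from the two parts never weakens their basic relaxation, provided the parts remain positive semidefinite. They left open how to find the strongest splitting. We first determine the exact hypothesis of their theorem. It suffices that the numbers $\sqrt{R_{jj}+R_{ll}-2R_{jl}}$ form a semimetric, and for order $n\ge5$ no other $R$ works for all splittings. We then show that finding the strongest splitting of a given $B$ for the basic relaxation is strongly NP-hard, even up to an additive error of one. Finally, we consider the weaker model without the two row-sum constraints. Its bound is geodesically concave on the manifold of non-redundant splittings of the centered matrix. For integer data of magnitude at most $\Delta$, an $\varepsilon$-optimal splitting for this model can be found in real arithmetic by solving exactly a number of relaxations polynomial in $n$, $\Delta$ and $1/\varepsilon$.

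**Key words.** Quadratic Assignment Problem (QAP), Semidefinite Relaxation (SDR), Matrix Splitting, NP-hardness, Geodesic Convexity.

## 1 Introduction

Let $A$ and $B$ be symmetric matrices of order $n$, and let $\Pi$ be the set of permutation matrices. The quadratic assignment problem (QAP) is

$$\min_{X\in\Pi}\ \mathrm{Tr}(AXBX^T). \tag{1}$$

Exact methods for (1) depend on good lower bounds. The semidefinite relaxation (SDR) of Zhao, Karisch, Rendl and Wolkowicz [17] is strong, and relaxations of this kind drive recent solvers [10], but they have $O(n^4)$ variables. Models with $O(n^2)$ variables come from matrix lifting [8] and from matrix splitting [11, 12]. In the latter approach one writes $B=B_1-B_2$ with $B_1,B_2$ positive semidefinite (PSD) and relaxes the two terms separately. The bound depends on the splitting.

Peng, Zhu, Luo and Toh [13] studied this dependence. They call a splitting redundant if a nonzero $R\succeq0$ can be subtracted from both parts so that they remain PSD. Their Theorem 2.5 shows that the subtraction can only shrink the feasible set of the basic model. Since non-redundant splittings are not unique, they asked how the strongest one can be found.

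De Klerk, Sotirov and Truetsch [6] later proposed another relaxation with matrix variables of order $n$. Non-redundant splittings have also been studied as undominated difference-of-convex decompositions [5, 1, 14], and Stott [15] parametrized them. In [1, 5, 13, 14, 15], decompositions are ordered by whether their difference is convex. To our knowledge, the question of [13] has remained open.

Our first contribution is the sharp form of the redundancy theorem (Theorem 2.5). The condition $R\succeq0$ can be replaced by nonnegativity of $z^TRz$ on vectors with zero sum and at most three nonzero entries. For $n\ge5$ this condition is also necessary if the conclusion is to hold for all splittings. The new theorem strictly improves some non-redundant splittings, to which the old one does not apply.

Secondly, we settle the complexity of the question of [13] for the basic model and splittings of the given matrix $B$, without diagonal shifts. It is strongly NP-hard to approximate the best bound within an additive error of one, or to find a splitting that comes this close (Theorem 3.1).

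Thirdly, we show that the picture changes when the two row-sum constraints are deleted. The bound is then geodesically concave on the non-redundant splittings of the centered matrix, so every locally best splitting is globally best (Theorem 4.1). For integer data this gives an ascent method with a pseudo-polynomial bound on the number of exactly solved relaxations (Theorem 4.2).

Sections 2, 3 and 4 treat these three results in turn, and Section 5 concludes. The estimates needed for the reduction are proved in Appendix 1.

We write $e$ for the all-ones vector, $e_j$ for the unit vectors, $E=ee^T$ and $P=I-E/n$. The centered matrix is $PBP$. The set of doubly stochastic matrices is $\mathcal D$. The operator $\mathrm{diag}$ maps a matrix to its diagonal and a vector to a diagonal matrix. The index $k$ always ranges over $\{1,2\}$.

## 2 Metrically Redundant Matrix Splitting

In this section we rewrite the basic model, prove the sharp redundancy theorem, and apply it to non-redundant splittings. We begin with the definitions of [13].

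**Definition 2.1.** *A pair $(B_1,B_2)$ is a PSD splitting of $B$ if $B=B_1-B_2$ and $B_k\succeq0$. It is redundant if $B_1-R\succeq0$ and $B_2-R\succeq0$ for some nonzero $R\succeq0$.*

Thus a splitting is non-redundant exactly when the ranges of $B_1$ and $B_2$ meet only in $0$. The basic model is

$$\mu(B_1,B_2)=\min\{\mathrm{Tr}(AY):Y\in\mathcal Y(B_1,B_2)\}, \tag{2}$$

where the compact convex set $\mathcal Y(B_1,B_2)$ consists of all $Y=Y_1-Y_2$ such that, for some $X\in\mathcal D$,

$$Y_k\succeq XB_kX^T,\qquad \mathrm{diag}(Y_k)=X\mathrm{diag}(B_k),\qquad Y_ke=XB_ke. \tag{3}$$

We call the last equations the *row-sum constraints*.

For a symmetric $R$, put

$$d_R(j,l)=R_{jj}+R_{ll}-2R_{jl},\qquad v(X,R)=X\mathrm{diag}(R)-\mathrm{diag}(XRX^T).$$

Let $x_i^T$ be the $i$-th row of $X\in\mathcal D$, and let $C_i=\mathrm{diag}(x_i)-x_ix_i^T\succeq0$. Then

$$v_i(X,R)=\mathrm{Tr}(C_iR)=\tfrac12\sum_{j,l}X_{ij}X_{il}\,d_R(j,l). \tag{4}$$

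In particular, $v(X,R)$ is unchanged when a sum-matrix $be^T+eb^T$ is added to $R$. Define

$$\mathcal E(v)=\{S\succeq0:\ Se=0,\ \mathrm{diag}(S)=v\}.$$

Its members are the Gram matrices of vectors that sum to zero and have squared lengths $v_i$. Substituting $S_k=Y_k-XB_kX^T$ in (3) gives the following description.

**Proposition 2.2.** $\mathcal Y(B_1,B_2)=\{XBX^T+S_1-S_2:\ X\in\mathcal D,\ S_k\in\mathcal E(v(X,B_k))\}$.

We need the classical polygon lemma; see [7] for its use with Gram matrices.

**Lemma 2.3.** *If each of finitely many nonnegative numbers is at most the sum of the others, then there are planar vectors with these lengths and with sum zero.*

**Definition 2.4.** *A symmetric matrix $R$ is of metric type if $d_R\ge0$ and $\sqrt{d_R}$ satisfies the triangle inequality. A PSD splitting is metrically redundant if $B_1-R\succeq0$ and $B_2-R\succeq0$ for some $R$ of metric type with $d_R\not\equiv0$.*

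In the basis $e_i-e_l,\ e_j-e_l$, the form $z^TRz$ has diagonal entries $d_R(i,l),d_R(j,l)$ and off-diagonal entry $\frac12(d_R(i,l)+d_R(j,l)-d_R(i,j))$. Hence $R$ is of metric type if and only if $z^TRz\ge0$ for all $z\perp e$ with at most three nonzero entries. Every PSD matrix is therefore of metric type.

**Theorem 2.5.** *Let $R$ be a symmetric matrix of order $n$.*

*(i) If $R$ is of metric type, then every PSD splitting with $B_1-R\succeq0$ and $B_2-R\succeq0$ satisfies*

$$\mathcal Y(B_1-R,B_2-R)\subseteq\mathcal Y(B_1,B_2). \tag{5}$$

*(ii) If $n\ge5$ and $R$ is not of metric type, then (5) fails for some such splitting of some matrix $B$. For that splitting, $\mu(B_1-R,B_2-R)<\mu(B_1,B_2)$ for some $A$.*

*Proof.* We first prove (i). As in [13] we use Birkhoff's theorem, but we average over pairs of permutations. Write $X=\sum_\pi\lambda_\pi X_\pi$ as a convex combination of permutation matrices, where $X_\pi$ has ones in the positions $(i,\pi(i))$.

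Fix two permutations $\pi$ and $\sigma$. The $n$ arcs $\pi(i)\to\sigma(i)$ form disjoint directed cycles. By the triangle inequality along these cycles, the numbers $\sqrt{d_R(\pi(i),\sigma(i))}$ satisfy the hypothesis of Lemma 2.3. So there is $T_{\pi\sigma}\succeq0$ with $T_{\pi\sigma}e=0$ and diagonal entries $d_R(\pi(i),\sigma(i))$. By (4),

$$T=\tfrac12\sum_{\pi,\sigma}\lambda_\pi\lambda_\sigma T_{\pi\sigma}\in\mathcal E(v(X,R)).$$

If $S_k\in\mathcal E(v(X,B_k-R))$, then $S_k+T\in\mathcal E(v(X,B_k))$. The difference $S_1-S_2$ is unchanged, so Proposition 2.2 gives (5).

We prove (ii) in three steps. We may assume that $z^TRz<0$ for some $z\perp e$ supported on $\{1,2,3\}$.

*Step 1: a weight vector.* Let $\Sigma$ be the $3\times3$ cyclic permutation matrix with ones in the positions $(1,2),(2,3),(3,1)$. Every symmetric $3\times3$ matrix that annihilates $e$ has the form

$$(I-\Sigma)^T\mathrm{diag}(w_1,w_2,w_3)(I-\Sigma).$$

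Represent $zz^T+\epsilon(I-E/3)$ in this way, with $\epsilon>0$ small. Then $\mathrm{diag}(w_1,w_2,w_3)$ is positive definite on the zero-sum vectors of $\mathbb R^3$, and

$$w_1d_R(1,2)+w_2d_R(2,3)+w_3d_R(3,1)<0. \tag{6}$$

Let $w=(w_1,w_2,w_3,\omega,\omega,0,\dots,0)^T$ and $W=\mathrm{diag}(w)$. Let $\mathcal V$ be the space of zero-sum vectors supported on $\{1,\dots,5\}$. For $y\in\mathcal V$,

$$y^TWy=\sum_{i\le3}w_iy_i^2+\tfrac\omega2(y_1+y_2+y_3)^2+\tfrac\omega2(y_4-y_5)^2.$$

So $W$ is positive definite on $\mathcal V$ for large $\omega$.

Put $x=(1,1,1,-\frac32,-\frac32,0,\dots,0)^T$ and $S_1=xx^T$. Let $S_2$ be the orthogonal projector onto $\{y\in\mathcal V:y^TWx=0\}$. By symmetry $(S_2)_{44}=(S_2)_{55}$. As $\omega\to\infty$, the diagonal of $S_2$ tends to $(\frac23,\frac23,\frac23,\frac12,\frac12,0,\dots,0)$. Fix a large $\omega$. For each $S_k$, the square roots of the first three diagonal entries are then the sides of a nondegenerate triangle, and the next two diagonal entries are equal and positive.

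Now let

$$X=\tfrac12(I+\Sigma)\oplus\begin{pmatrix}1-t&t\\t&1-t\end{pmatrix}\oplus I_{n-5}.$$

For any symmetric $G$, the first three entries of $v(X,G)$ are $\frac14d_G(1,2)$, $\frac14d_G(2,3)$ and $\frac14d_G(3,1)$. The next two equal $t(1-t)d_G(4,5)$, and the others vanish. By (6) we can fix a small $t>0$ such that

$$w^Tv(X,R)<0. \tag{7}$$

*Step 2: a splitting for which $Y$ determines $X$.* Taking Gram matrices of linearly independent points with the prescribed distances, we find $G_1,G_2\succ0$ with $v(X,G_k)=\mathrm{diag}(S_k)$. Put $G=G_1-G_2$, $g=Ge$ and $h=\mathrm{diag}(G)-\frac2ng$.

We make two changes to $G_1$, neither of which affects $v(X,G_1)$. A small change of its entries $(1,4)$ and $(4,1)$ makes $h$ nonconstant on $\{1,2,3\}$. Next we add $be^T+eb^T+cE$, which keeps $G_1\succ0$ when $c$ is large. Modulo multiples of $e$, this adds $nb$ to $g$ and leaves $h$ fixed. We choose $b$ so that $g$ is strictly increasing and $e,g,h$ are linearly independent on $\{1,2,3\}$.

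Suppose that $X'\in\mathcal D$ satisfies $X'g=Xg$ and $X'h=Xh$. For $s=3,5,6,\dots,n$, the first $s$ entries of $X'g$ sum to $g_1+\dots+g_s$. Since $g$ is strictly increasing, the first $s$ rows of $X'$ are supported on the first $s$ columns. So $X'$ has the same block structure as $X$. Each block is determined by its action on $e,g,h$, and hence $X'=X$.

*Step 3: failure of the inclusion.* Take $\rho>0$ so large that $B_k=\rho G_k+R\succeq0$. Then

$$Y=\rho(XGX^T+S_1-S_2)\in\mathcal Y(B_1-R,B_2-R).$$

Suppose that $Y\in\mathcal Y(B_1,B_2)$, with doubly stochastic matrix $X'$. Comparing $Ye$ and $\mathrm{diag}(Y)$ in the two representations, Step 2 gives $X'=X$. Thus $\rho(S_1-S_2)=S_1'-S_2'$ with $S_k'\in\mathcal E(v(X,B_k))$.

The range of $S_1'$ lies in $\mathcal V$. The Cauchy–Schwarz inequality for $W$ on $\mathcal V$, together with $S_2Wx=0$, gives

$$(x^TWx)\,\mathrm{Tr}(WS_1')\ \ge\ x^TWS_1'Wx\ \ge\ \rho\,x^TW(S_1-S_2)Wx=\rho(x^TWx)^2.$$

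But $\mathrm{Tr}(WS_1')=\rho\,x^TWx+w^Tv(X,R)$, so this contradicts (7). Hence (5) fails. A hyperplane separating $Y$ from $\mathcal Y(B_1,B_2)$ supplies $A$. □

The proof of (i) keeps both $X$ and $Y$ fixed. It therefore also applies when the same additional constraints on $(X,Y)$ are imposed in both models.

The next result shows that metric redundancy is common. It covers the minimal trace splitting of [13], into positive and negative spectral parts, for a generic indefinite $B$.

**Proposition 2.6.** *If $B$ is nonsingular and $e$ lies in the range of neither $B_1$ nor $B_2$, then the PSD splitting $(B_1,B_2)$ is metrically redundant.*

*Proof.* The two ranges span $\mathbb R^n$, so $e=x-y$ with $x$ in the range of $B_1$ and $y$ in that of $B_2$. By hypothesis $x$ is not a multiple of $e$. For small $\epsilon>0$ we have $B_1\succeq\epsilon xx^T$ and $B_2\succeq\epsilon yy^T$. Put

$$R=\epsilon xx^T-\tfrac\epsilon{16}(5x-3y)(5x-3y)^T=\epsilon yy^T-\tfrac\epsilon{16}(3x-5y)(3x-5y)^T.$$

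Then $B_k-R\succeq0$ and $d_R(j,l)=\frac34\epsilon(x_j-x_l)^2$. □

The inclusion (5) can be strict for a non-redundant splitting, with an $R$ that is indefinite even on $e^\perp$.

**Example 2.7.** Let $n\ge5$, and let $F,G\in\mathbb R^{n\times2}$ have $j$-th rows $(j,j^2)$ and $(j^3,j^4)$. Their columns and $e$ are linearly independent. For $t\ge1$, the matrices

$$B_{1,2}(t)=(tF\pm G/t)(tF\pm G/t)^T$$

form a non-redundant splitting of $B=2(FG^T+GF^T)$. For $t>1$, the matrix

$$R=B_k(t)-B_k(1)=(t^2-1)(FF^T-t^{-2}GG^T)$$

is indefinite on $e^\perp$. No three rows of $F$ are collinear, so $R$ is of metric type for large $t$. Then $\mathcal Y(B_1(1),B_2(1))\subseteq\mathcal Y(B_1(t),B_2(t))$.

At $X=E/n$, both vectors $v(X,B_k(t))$ are multiples of $e$ that tend to infinity. By Lemma 2.3 we can choose the first two Gram vectors of $S_1$ equal, and those of $S_2$ opposite. Then $Y_{12}\to\infty$, so the inclusion is strict for large $t$.

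## 3 The Complexity of the Strongest Matrix Splitting

In this section we study the best bound available from the basic model,

$$\mu^*=\sup\{\mu(B_1,B_2):(B_1,B_2)\text{ is a PSD splitting of }B\}.$$

**Theorem 3.1.** *Given symmetric integer matrices $A,B$ with entries written in unary, each of the following tasks is NP-hard:*

*(i) to compute $\mu^*$ with additive error at most $1$;*

*(ii) to find a rational PSD splitting of $B$ with $\mu(B_1,B_2)\ge\mu^*-1$.*

We reduce from MAX-CUT [9]. The intermediate problem is norm maximization over a parallelotope, whose hardness is known [4]. The splitting will select a point of the parallelotope, and a row-sum constraint will test its norm.

### 3.1 An auxiliary vector problem

Consider a graph on $\{1,\dots,N\}$ with $N\ge3$ and $N_E$ edges, and an integer $1\le c\le N_E$. We must decide whether some cut has at least $c$ edges.

For $j<l$, let $h_{jl}=5-1/N$ if $jl$ is an edge, and $h_{jl}=5$ otherwise. Let $G$ be the symmetric matrix with unit diagonal and $G_{jl}=(h_{jl}^2-25)/24$. Its nonzero off-diagonal entries equal $-\kappa$, where

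$$\frac1{3N}\le\kappa=\frac{10N-1}{24N^2}\le\frac1{2N}.$$

So $G\succ0$ by diagonal dominance. Put $\tau=N-2\kappa N_E+4\kappa(c-\frac12)$, and note that $1\le\tau\le N^2$. For $s\in\{\pm1\}^N$,

$$s^TGs=\tau+4\kappa\big(\mathrm{cut}(s)-c+\tfrac12\big). \tag{8}$$

In a yes-instance, some $s$ has $s^TGs\ge\tau+2\kappa$. In a no-instance, convexity gives $\gamma^TG\gamma\le\tau-2\kappa$ for all $\gamma\in[-1,1]^N$.

Fix the parameters

$$\eta=\frac1{100N^4},\qquad\delta=\frac{\eta^2}{1000N^2},\qquad M=\delta^{-2},\qquad\xi=\delta^6.$$

A *label* $a$ is a vertex $j$ or a pair $jl$ with $j<l$. There are at most $N^2$ labels. Set $\delta_j=\delta$ and $\delta_{jl}=0$. We use two indices $a+$ and $a-$ for each label, and one further index $0$. This gives $m=N^2+N+1$ indices.

Let $\widehat B$ be block diagonal, with $\widehat B_{00}=\delta^2\tau$ and with the block

$$\begin{pmatrix}1&1+\delta_a\\1+\delta_a&1\end{pmatrix}$$

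on the indices $a+,a-$. For a family $y=(y_i)$ of $m$ vectors, define

$$f(y)=-M\sum_a\langle y_{a+},y_{a-}\rangle-\sum_{j<l}\|3y_{j+}+4y_{l+}-h_{jl}\,y_{jl+}\|^2. \tag{9}$$

Let $\widehat A$ be the symmetric matrix with $f(y)=\sum_{i,i'}\widehat A_{ii'}\langle y_i,y_{i'}\rangle$. Finally, put $\Lambda_0=M\sum_a(1+\delta_a)$ and

$$\Lambda(p,q)=\max\Big\{f(y)-f(z):\ \sum_iy_i=\sum_iz_i=0,\ \|y_i\|^2\le p_i,\ \|z_i\|^2\le q_i\Big\}.$$

The following lemma is proved in Appendix 1.

**Lemma 3.2.** *(i) Let $p,q$ be the diagonals of the two parts of a PSD splitting of $\widehat B$. With $\sigma=\operatorname{arcosh}(1+\delta)$, define*

$$\theta_j=\min\{\sigma,\operatorname{arcosh}\sqrt{p_{j+}}\},\qquad\gamma_j=\frac{\cosh\theta_j-\cosh(\sigma-\theta_j)}{\delta}\in[-1,1].$$

*If $\gamma^TG\gamma\le\tau$, then $\Lambda(p,q)\ge\Lambda_0-\eta^2/40$.*

*(ii) In a yes-instance, $\widehat B$ has a PSD splitting with entries in $[0,4]$ whose diagonals $p,q$ satisfy $\Lambda(p+\xi e,q+\xi e)\le\Lambda_0-\frac23\eta^2$.*

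### 3.2 The reduction

*Proof of Theorem 3.1.* Number the $m$ indices as $1,\dots,m$ and let $n=2m$. Call $\{2i-1,2i\}$ the $i$-th block. Put

$$F_\pm=I_m\otimes(1,\pm1)^T,\qquad b=F_+(1,\dots,m)^T,$$

$$\Gamma=\lceil8n^4\max|\widehat A_{ii'}|\rceil,\qquad K=2\Gamma^2/\xi,\qquad A_0=-\tfrac14F_+\widehat AF_+^T.$$

The QAP instance is

$$A=A_0-K\,\mathrm{diag}(b),\qquad B=F_-\widehat BF_-^T+be^T+eb^T.$$

Both $b$ and $\mathrm{diag}(B)$ are constant on blocks and increase by at least $1$ from each block to the next.

Let $Y=XBX^T+S_1-S_2$ be as in Proposition 2.2. Let $y_i$ be the mean of the two Gram vectors of $S_1$ in block $i$, and define $z_i$ likewise from $S_2$. Both families sum to zero, and

$$\mathrm{Tr}(AY)=\mathrm{Tr}(A_0XBX^T)-Kb^TX\mathrm{diag}(B)-\big(f(y)-f(z)\big). \tag{10}$$

If $X$ is block diagonal, then $X^TF_+=F_+$, and the first two terms add up to $\mathrm{Tr}(AB)$. Put $\mu_0=\mathrm{Tr}(AB)-\Lambda_0$.

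*An upper bound.* Let $(B_1,B_2)$ be any PSD splitting of $B$. The matrices $\frac14F_-^TB_kF_-$ form a PSD splitting of $\widehat B$. Let $p,q$ be their diagonals, and define $\gamma$ as in Lemma 3.2(i).

Take $X=\frac12F_+F_+^T$. On block $i$, the vectors $v(X,B_1)$ and $v(X,B_2)$ have the values $p_i$ and $q_i$. Let $y,z$ attain $\Lambda(p,q)$, and let $u$ be a unit vector orthogonal to all $y_i$. The $n$ vectors $y_i\pm(p_i-\|y_i\|^2)^{1/2}u$ have a Gram matrix $S_1\in\mathcal E(v(X,B_1))$. We build $S_2$ from $z$ in the same way. By (10) and Lemma 3.2(i),

$$\gamma^TG\gamma\le\tau\quad\Longrightarrow\quad\mu(B_1,B_2)\le\mu_0+\eta^2/40. \tag{11}$$

*A lower bound in a yes-instance.* Let $(\widehat B_1,\widehat B_2)$ be the splitting of Lemma 3.2(ii), with diagonals $p,q$. Then

$$B_{1,2}=F_-\widehat B_{1,2}F_-^T+\tfrac12(b\pm e)(b\pm e)^T$$

is a PSD splitting of $B$. All entries of $B,B_1,B_2$ are at most $n^2$ in absolute value.

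Take any feasible $X,S_1,S_2$. By Birkhoff's theorem, $X=(1-t)X'+tX''$ with $0\le t\le1$. Here $X'\in\mathcal D$ is block diagonal, and $X''$ is a convex combination of permutation matrices that are not block diagonal. Each of the latter has two rows in different blocks whose columns lie in blocks of the opposite order. Exchanging these rows raises $b^TX_\pi\mathrm{diag}(B)$ by at least $1$. The rearrangement inequality therefore gives

$$b^TX\mathrm{diag}(B)\le b^T\mathrm{diag}(B)-t.$$

Corresponding rows of $X$ and $X'$ are at $\ell_1$-distance at most $2t$. By (4), the entries of $S_k$ are at most $2n^2$ in absolute value. These bounds give

$$|\mathrm{Tr}(A_0XBX^T)-\mathrm{Tr}(A_0B)|\le\Gamma t,\qquad |f(y)-f(z)|\le\Gamma,$$

$$v(X,B_k)\le v(X',B_k)+\Gamma te.$$

Also, on block $i$ the vector $v(X',B_k)$ has the value $4x(1-x)(\widehat B_k)_{ii}\le(\widehat B_k)_{ii}$, where $x$ is an entry of that block of $X'$.

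If $t>\xi/\Gamma$, then (10) gives $\mathrm{Tr}(AY)\ge\mathrm{Tr}(AB)+Kt-2\Gamma\ge\mathrm{Tr}(AB)$. If $t\le\xi/\Gamma$, then $y,z$ are feasible for $\Lambda(p+\xi e,q+\xi e)$, and so $\mathrm{Tr}(AY)\ge\mu_0+\frac23\eta^2-\xi$. Together, the two cases show that

$$\mu^*\ge\mu(B_1,B_2)\ge\mu_0+\eta^2/2. \tag{12}$$

*Conclusion.* The entries of $A$ and $B$ are bounded by a polynomial in $N$ and have a polynomially bounded common denominator. Multiply $A$ and $B$ by polynomially bounded positive integers that clear the denominators and have product at least $10/\eta^2$. An error of $1$ after scaling is an error of at most $\eta^2/10$ before scaling.

In a no-instance, (11) gives $\mu^*\le\mu_0+\eta^2/40$. Comparison with (12) proves (i).

For (ii), rescale the returned splitting and form its vector $\gamma$. In a yes-instance, (11) and (12) force $\gamma^TG\gamma>\tau$. In a no-instance, $\gamma^TG\gamma\le\tau-2\kappa$. Evaluating this number to accuracy $\kappa/2$ takes polynomial time and decides the instance. □

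## 4 The Strongest Splitting without Row-Sum Constraints

The reduction above relies on the row-sum constraints. In this section we delete them. For $B_1,B_2\succeq0$ with $P(B_1-B_2)P=PBP$, define

$$\nu(B_1,B_2)=\min\big\{\mathrm{Tr}\big(A(XBX^T+S_1-S_2)\big):\ X\in\mathcal D,\ S_k\succeq0,\ \mathrm{diag}(S_k)=v(X,B_k)\big\}. \tag{13}$$

For a PSD splitting of $B$, this is (2) without the row-sum constraints. In general $B-B_1+B_2$ is a sum-matrix, whose contribution is linear in $X$, as in [13, Section 3.2]. So (13) is an SDR of (1) with $O(n^2)$ variables.

Let $\nu^*$ be the supremum of (13) over all such pairs. Replacing $B_k$ by $PB_kP$ does not change $\nu$. Removing a common $R\succeq0$ does not decrease it, because $\mathrm{diag}(v(X,R))$ can be added to both $S_k$. Removing such an $R$ of maximal trace leaves a non-redundant pair. It therefore suffices to search among the non-redundant splittings of $PBP$.

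### 4.1 Geodesic concavity

Use the spectral decomposition to write $PBP=VJV^T$. Here $J=I\oplus(-I)$, with blocks of possibly different orders, and $V^TV$ is the diagonal matrix of the absolute values of the nonzero eigenvalues. Let $\mathcal Z$ be the space of symmetric matrices $Z$ with $JZ=-ZJ$.

By [15, Theorem 3.1], applied to the matrices $PBP$ and $0$, the non-redundant splittings of $PBP$ are exactly

$$B_{1,2}(H)=\tfrac12V(H\pm J)V^T,\qquad H\in\mathcal M=\exp\mathcal Z.$$

The minimal trace splitting of $PBP$ corresponds to $H=I$. We write $\nu(H)$ for the bound (13).

We use the standard metric $\|H^{-1/2}\dot HH^{-1/2}\|_F$ on positive definite matrices [3, Chapter 6]. Any two points are joined by a unique geodesic, and the sectional curvature lies in $[-1,0]$. The set $\mathcal M$ is the fixed set of the isometry $H\mapsto JH^{-1}J$, so it is totally geodesic and has the same two properties. Its geodesics through $H$ are $H^{1/2}\exp(2tZ)H^{1/2}$ with $Z\in\mathcal Z$, and their speed is $2\|Z\|_F$.

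Take a singular value decomposition of the off-diagonal block of $Z$, with singular values $\sigma_j$. Along the geodesic, the splitting then has the form

$$B_1(t)=\sum_j(c_jf_j+s_jg_j)(c_jf_j+s_jg_j)^T,\qquad B_2(t)=\sum_j(s_jf_j+c_jg_j)(s_jf_j+c_jg_j)^T. \tag{14}$$

Here $f_j,g_j$ are fixed vectors, $c_j=\cosh(\sigma_jt)$ and $s_j=\sinh(\sigma_jt)$. An unpaired vector is given the partner $0$ and $\sigma_j=0$.

The next theorem was suggested by the fact that the matrix geometric mean commutes with tensor products [2]. We give a direct proof.

**Theorem 4.1.** *For all symmetric $A$ and $B$, the bound $\nu$ of the model (13) is concave along every geodesic of $\mathcal M$. In particular, every local maximizer on $\mathcal M$ attains $\nu^*$.*

*Proof.* A minimum of concave functions is concave, so we may fix $X$. Along a geodesic, let $p(t)=v(X,B_1(t))$ and $q(t)=v(X,B_2(t))$. By semidefinite duality, the minimum of $\mathrm{Tr}(A(S_1-S_2))$ equals

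$$\varphi(t)=\sup\{\ell^Tp(t)-u^Tq(t):\ \mathrm{diag}(\ell)\preceq A\preceq\mathrm{diag}(u)\},$$

since the problem on the right is strictly feasible.

For large $\omega$, let $\varphi_\omega$ be the same supremum with the added constraint $u-\ell\le\omega e$. The feasible set is now compact, so $\varphi_\omega$ is continuous. Since $\varphi_\omega\to\varphi$ pointwise, it suffices to show that $\varphi_\omega$ is concave. We will prove that, at every $t$,

$$\varphi_\omega(t+h)+\varphi_\omega(t-h)-2\varphi_\omega(t)\le O(h^3)\qquad(h\downarrow0). \tag{15}$$

Moving the base point in (14), we may take $t=0$.

Choose optimal pairs at $h$ and at $-h$. Let $(\ell,u)$ be their mean, and put $w=u-\ell\ge0$. In each pair the $i$-th entries lie on opposite sides of $A_{ii}$. We can therefore write the pair at $\pm h$ as

$$(\ell_i\pm w_i\alpha_i,\ u_i\mp w_i\beta_i),\qquad|\alpha_i|,|\beta_i|\le1.$$

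We claim that

$$\ell_i'=\ell_i+w_i\alpha_i^2,\qquad u_i'=u_i-w_i\beta_i^2$$

is again a feasible pair. Let $L,U,W,Q$ be the diagonal matrices of $\ell,u,w,\alpha$. The matrices $A-L\mp WQ$ and $U-A$ are PSD. Expanding and using $U-L=W$ gives

$$\begin{aligned}A-L-WQ^2={}&\tfrac12(I+Q)(A-L-WQ)(I+Q)\\&+\tfrac12(I-Q)(A-L+WQ)(I-Q)+Q(U-A)Q\ \succeq\ 0.\end{aligned}$$

So $\mathrm{diag}(\ell')\preceq A$. Exchanging $A-L$ with $U-A$, and $\alpha$ with $\beta$, gives $A\preceq\mathrm{diag}(u')$. Also $u'-\ell'\le w\le\omega e$. This proves the claim.

We now compare objective values one coordinate at a time. Fix $i$, put $x_j=C_i^{1/2}f_j$ and $y_j=C_i^{1/2}g_j$, and drop the index $i$. By (4) and (14),

$$p(0)=\sum_j\|x_j\|^2,\qquad q(0)=\sum_j\|y_j\|^2,$$

$$p(\pm h)-p(0)=q(\pm h)-q(0)=a\pm r.$$

Here, with $c_j,s_j$ evaluated at $h$,

$$a=\sum_js_j^2(\|x_j\|^2+\|y_j\|^2),\qquad r=2\sum_jc_js_j\langle x_j,y_j\rangle.$$

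The mean contribution of the two optimal pairs is $\ell p(0)-uq(0)-wa+w(\alpha+\beta)r$. Subtracting it from $\ell'p(0)-u'q(0)$ leaves $w$ times

$$\begin{aligned}&\alpha^2p(0)+\beta^2q(0)+a-(\alpha+\beta)r\\&\qquad=\sum_j\Big(\|\alpha x_j-s_jy_j\|^2+\|s_jx_j-\beta y_j\|^2-2(\alpha+\beta)(c_j-1)s_j\langle x_j,y_j\rangle\Big).\end{aligned}$$

We have $(c_j-1)s_j=O(h^3)$, $|\alpha+\beta|\le2$ and $0\le w\le\omega$. Summing over $i$ proves (15).

It remains to apply Schwarz's classical argument. For $\epsilon>0$, the function $\varphi_\omega(t)-\epsilon t^2$ has negative second differences at each point for all small $h$. After subtracting any affine function, it therefore has no local minimum. So it lies above its chords. Letting $\epsilon\to0$ shows that $\varphi_\omega$ is concave. □

### 4.2 An ascent method

We use the following inequality of Zhang and Sra [16], along with their approach to subgradient methods. Consider a geodesic triangle in a complete simply connected manifold with sectional curvature in $[-1,0]$. If two sides of lengths $d$ and $\rho$ enclose the angle $\phi$, then the third side $d'$ satisfies

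$$d'^2\le d^2+\frac d{\tanh d}\rho^2-2d\rho\cos\phi\ \le\ d^2+(1+d)\rho^2-2d\rho\cos\phi. \tag{16}$$

**Theorem 4.2.** *Let $A,B$ have integer entries of absolute value at most $\Delta\ge1$, and let $0<\varepsilon\le1$. Then $\nu^*$ is attained on $\mathcal M$. In real arithmetic with exact matrix functions, a point $H\in\mathcal M$ with $\nu(H)\ge\nu^*-\varepsilon$ can be found by solving exactly a number of problems (13) that is polynomial in $n$, $\Delta$ and $1/\varepsilon$.*

*Proof.* Let $A_{\rm off}$ be the off-diagonal part of $A$. If $A_{\rm off}=0$ or $\mathcal M$ is a single point, then $\nu$ is constant, so we exclude these cases. The objective of (13) is $\psi(X)+\mathrm{Tr}(A_{\rm off}(S_1-S_2))$, where

$$\psi(X)=\mathrm{Tr}(A_{\rm off}XBX^T)+\mathrm{diag}(A)^TX\mathrm{diag}(B),\qquad|\psi(X)|\le n^2\Delta^2.$$

*Locating a maximizer.* Put $\chi(H)=\mathrm{Tr}(B_1(H)+B_2(H))=\mathrm{Tr}(V^TVH)$. We have $\mathrm{Tr}(S_1+S_2)\le\chi(H)$ and $\chi(I)\le n^2\Delta$. Hence $\nu(I)\ge-2n^3\Delta^2$.

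At $X=E/n$ we have $v(X,B_k)=\frac1n\mathrm{Tr}(B_k)e$. Choose $i\ne j$ with $A_{ij}\ne0$, and take $S_k=\frac1n\mathrm{Tr}(B_k)\big(I\pm(e_ie_j^T+e_je_i^T)\big)$ with suitable signs. This gives $\nu(H)\le n^2\Delta^2-2\chi(H)/n$. Therefore

$$\chi(H)\le\tfrac n2\big(\nu(I)-\nu(H)+3n^3\Delta^2\big). \tag{17}$$

The integer matrix $n^2PBP$ has norm at most $n^3\Delta$, and the product of its nonzero eigenvalues is a nonzero integer. Thus $V^TV\succeq n^{-2}(n^3\Delta)^{-n}I$. Also, $H$ and $H^{-1}=JHJ$ have the same eigenvalues. By (17), every $H$ with $\nu(H)\ge\nu(I)$ lies within distance

$$D=\sqrt n\,\log\!\big(2n^6\Delta^2(n^3\Delta)^n\big)$$

of $I$. Writing each $S_k$ as a scaled correlation matrix shows that $\nu$ is continuous. So a maximizer $H^*$ exists in this ball.

*An ascent direction.* Let $X,S_1,S_2$ solve (13) at $H$, and let $p,q$ be the diagonals of $S_1,S_2$. For $H'\in\mathcal M$, keep $X$ and rescale each nonzero Gram vector of $S_k$ to the squared length $v_i(X,B_k(H'))$. Fill in the remaining diagonal entries, which does not affect the term with $A_{\rm off}$. Call the resulting objective value $\Phi(H')$. Then $\Phi\ge\nu$, $\Phi(H)=\nu(H)$, and $\Phi$ is smooth near $H$. Let $\nabla$ be its gradient at $H$.

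On a geodesic of unit speed we have $\sigma_j\le\frac12$. So (14) gives $|\dot p_i|=|\dot q_i|\le\sqrt{p_iq_i}$ at $t=0$. Each off-diagonal entry $(i,j)$ of a rescaled $S_k$ therefore has derivative at most $\frac12(\sqrt{p_iq_j}+\sqrt{q_ip_j})$ in absolute value. Consequently

$$\|\nabla\|\le2\Delta\sum_{i,j}\sqrt{p_iq_j}\le n\Delta\,\chi(H). \tag{18}$$

*The iteration.* Put $\Omega=2n^5\Delta^3$ and $\rho=\varepsilon/(\Omega(1+D))$. Start at $H=I$, and repeatedly move a distance $\rho$ along the geodesic in the direction $\nabla$. Stop if $\nabla=0$.

Suppose that the current point has gap $g=\nu^*-\nu(H)>\varepsilon$ and distance $d\le D$ from $H^*$. By (17) and (18), $\|\nabla\|\le\Omega g/\varepsilon$. Let $H_t$, $0\le t\le1$, be the geodesic from $H$ to $H^*$. By Theorem 4.1,

$$\Phi(H_t)\ge\nu(H_t)\ge\nu(H)+tg.$$

Differentiating at $t=0$ shows that $\nabla\ne0$ and $\|\nabla\|\,d\cos\phi\ge g$, where $\phi$ is the angle between $\nabla$ and this geodesic. Thus $d\cos\phi\ge\varepsilon/\Omega$, and (16) gives

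$$d'^2\le d^2-\frac{\varepsilon^2}{\Omega^2(1+D)}.$$

In particular, the next point is again within distance $D$ of $H^*$. A point with gap at most $\varepsilon$ is therefore reached within $\Omega^2D^2(1+D)/\varepsilon^2$ steps. We return the best point visited. □

The constraints $S_ke=0$ can be restored once $H$ has been found. The resulting bound is still valid and is at least $\nu^*-\varepsilon$. We do not claim that it is close to $\mu^*$.

## 5 Conclusions

For $n\ge5$, the matrices whose removal never weakens the basic splitting model are exactly those of metric type. This gives the redundancy theorem of [13] its weakest possible hypothesis on $R$. Choosing the strongest splitting of $B$ for that model is strongly NP-hard. Unless P = NP, no polynomial-time selection rule, including the minimal trace principle, is always optimal. Without the row-sum constraints, the selection problem is geodesically concave.

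Theorem 3.1 does not cover diagonal shifts of $B$ or the additional cuts of the full models in [13]. The iteration bound in Theorem 4.2 has not been optimized, and we have not tested the method numerically.

## 6 Appendix 1: Proof of Lemma 3.2

We first prove (i). We have $p_0\ge\delta^2\tau$ and $p_{a\pm}-q_{a\pm}=1$. For a vertex $j$, write $p_{j\pm}=\cosh^2t_\pm$ and $q_{j\pm}=\sinh^2t_\pm$ with $t_\pm\ge0$. Both parts of the splitting are PSD, so the off-diagonal entry of the block satisfies

$$1+\delta\le\sqrt{p_{j+}p_{j-}}+\sqrt{q_{j+}q_{j-}}=\cosh(t_++t_-).$$

Thus $t_++t_-\ge\sigma$. It follows that $\theta_j\le t_+$ and $\sigma-\theta_j\le t_-$.

Choose unit vectors $u_j$ with Gram matrix $G$. By the definition of $G$, each $u_{jl}=(3u_j+4u_l)/h_{jl}$ is also a unit vector. Set

$$y_{j+}=\cosh\theta_j\,u_j,\qquad y_{j-}=-\cosh(\sigma-\theta_j)\,u_j,\qquad y_{jl\pm}=\pm u_{jl},\qquad y_0=-\delta\sum_j\gamma_ju_j.$$

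These vectors sum to zero. They obey the length bounds, because $\|y_0\|^2=\delta^2\gamma^TG\gamma\le\delta^2\tau$.

The $N\ge3$ positive numbers

$$\rho_j=\sinh\theta_j+\sinh(\sigma-\theta_j)=2\sinh(\sigma/2)\cosh(\theta_j-\sigma/2)$$

are within a factor of $2$ of each other. Lemma 2.3 gives unit vectors $u_j'$ with $\sum_j\rho_ju_j'=0$. Set

$$z_{j+}=\sinh\theta_j\,u_j',\qquad z_{j-}=\sinh(\sigma-\theta_j)\,u_j',$$

and let all other $z_i$ vanish. This family is feasible too.

By the addition formula for $\cosh$, the first sum in (9) contributes exactly $\Lambda_0$ to $f(y)-f(z)$. The squares evaluated at $z$ contribute a nonnegative amount. Each square evaluated at $y$ is at most $(7\delta)^2$. Hence

$$\Lambda(p,q)\ge\Lambda_0-25N^2\delta^2\ge\Lambda_0-\eta^2/40.$$

We now prove (ii). By (8), there is $s\in\{\pm1\}^N$ with $s^TGs\ge\tau+2\kappa$. If $s_j=1$, split the block of vertex $j$ as

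$$\begin{pmatrix}(1+\delta)^2&1+\delta\\1+\delta&1\end{pmatrix}-\begin{pmatrix}2\delta+\delta^2&0\\0&0\end{pmatrix}.$$

If $s_j=-1$, exchange the two indices. The remaining blocks of $\widehat B$ are PSD and go entirely into the first part. Then $p_0=\delta^2\tau$, $p_{jl\pm}=1$, and

$$\sqrt{p_{a+}p_{a-}}=1+\delta_a,\qquad\sqrt{p_{j+}}-\sqrt{p_{j-}}=\delta s_j,\qquad q_{a+}q_{a-}=0,\qquad q\le3\delta e.$$

We claim that

$$f(y)\le\Lambda_0-\eta^2\quad\text{whenever }\sum_iy_i=0\text{ and }\|y_i\|^2\le p_i\text{ for all }i. \tag{19}$$

Suppose that some such $y$ violates the inequality. Put

$$u_a=\frac{y_{a+}}{\sqrt{p_{a+}}},\qquad\bar u_a=\frac{y_{a-}}{\sqrt{p_{a-}}},\qquad\epsilon_a=1+\langle u_a,\bar u_a\rangle.$$

These vectors have norm at most $1$, so $\epsilon_a\ge0$. By (9),

$$M\sum_a(1+\delta_a)\epsilon_a+\sum_{j<l}\|3y_{j+}+4y_{l+}-h_{jl}y_{jl+}\|^2<\eta^2. \tag{20}$$

So $\epsilon_a\le\eta^2\delta^2$. This gives $\|u_a\|\ge1-\eta$ and $\|u_a+\bar u_a\|\le\sqrt{2\epsilon_a}\le2\eta\delta$. Now

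$$y_{a+}+y_{a-}=(\sqrt{p_{a+}}-\sqrt{p_{a-}})\,u_a+\sqrt{p_{a-}}\,(u_a+\bar u_a).$$

The left sides sum to $-y_0$, and $\|y_0\|\le\delta\sqrt\tau$. Dividing by $\delta$, we obtain

$$\Big\|\sum_js_ju_j\Big\|\le\sqrt\tau+4N^2\eta. \tag{21}$$

Next, (20) gives $\|3u_j+4u_l-h_{jl}u_{jl}\|\le\eta+7\delta\le8\eta$. Thus $\|3u_j+4u_l\|$ is within $13\eta$ of $h_{jl}$, and its square is within $156\eta$ of $h_{jl}^2$. Also, $9\|u_j\|^2+16\|u_l\|^2$ is within $50\eta$ of $25$. Hence $|\langle u_j,u_l\rangle-G_{jl}|\le9\eta$, and the same bound holds for $j=l$. Therefore

$$\Big\|\sum_js_ju_j\Big\|^2\ge\tau+2\kappa-9N^2\eta.$$

Together with (21) and $\sqrt\tau\le N$, this yields

$$2\kappa\le9N^2\eta+8N^3\eta+16N^4\eta^2\le33N^3\eta<\frac1{3N}.$$

This contradicts $\kappa\ge1/(3N)$ and proves (19).

It remains to allow for $\xi$. Since $p\ge\delta^2e$, we have $p+\xi e\le(1+\delta^4)p$. Also $\Lambda_0\le2MN^2$. By (19) and homogeneity, every zero-sum family with $\|y_i\|^2\le p_i+\xi$ satisfies

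$$f(y)\le(1+\delta^4)(\Lambda_0-\eta^2)\le\Lambda_0-\eta^2+N^2\delta.$$

If $\|z_i\|^2\le q_i+\xi$, then $\|z_i\|^2\le4\delta\le1$ for all $i$. For each label, one of $z_{a+},z_{a-}$ has norm at most $\sqrt\xi$. So

$$-f(z)\le MN^2\sqrt\xi+\tfrac12N^2\cdot12^2\cdot4\delta=289N^2\delta.$$

Adding the last two estimates gives

$$\Lambda(p+\xi e,q+\xi e)\le\Lambda_0-\eta^2+290N^2\delta\le\Lambda_0-\tfrac23\eta^2.\qquad\square$$
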